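# Linear-Time Histogram Learning with $k$ Pieces and Approximation Factor One

Claude

*Autonomous unpublished manuscript*

## Abstract

Given samples from an arbitrary distribution $p$ over $\{1,\dots,n\}$, we want a $k$-piece histogram whose $\ell_2$-distance from $p$ is close to the best possible value $\mathrm{opt}_k$. Acharya, Diakonikolas, Hegde, Li and Schmidt (PODS 2015) obtained $5k$ pieces and error $2\,\mathrm{opt}_k+\varepsilon$ from an optimal number $m=O(1/\varepsilon^2)$ of samples in time $O(m)$. They called an algorithm that loses neither factor the "gold standard" for this problem.

We give such an algorithm. With the same sample size and running time, it outputs a histogram with at most $k$ pieces and error at most $\mathrm{opt}_k+\varepsilon$. A single run of time $O(m)$ does this for all $k$ simultaneously. The same holds for piecewise polynomials of any fixed degree.

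## 1. Introduction

A histogram summarizes a data distribution by splitting its domain into intervals and storing one value for each. Three quantities matter when building one: the number of intervals, the error, and the construction time. For the $\ell_2$-error, dynamic programming finds the best histogram of a given size, but it takes time quadratic in the input for each interval [JKM+98].

For large data sets it is natural to work from a random sample. Indyk, Levi and Rubinfeld [ILR12] studied this setting. Acharya et al. [ADH+15] then determined its sample complexity and gave a greedy merging algorithm that runs in time linear in the sample size. Their algorithm gives up a constant factor in both the number of intervals and the error.

We show that neither loss is needed. The starting point is that the size and the error of a histogram constrain each other: every distribution satisfies $\mathrm{opt}_k\le\sqrt{2/k}$. So when $k$ is large, an additive error of $\varepsilon$ requires little relative precision. When $k$ is small, the instance can be compressed. We balance these effects so that the work over all sizes and all error levels sums to $O(1/\varepsilon^2)$.

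## 2. Our Results and Techniques

### 2.1 Basic Definitions

Let $[n]=\{1,\dots,n\}$. A *cut* is an integer in $\{0,\dots,n\}$, and two cuts $a<b$ bound the interval $(a,b]=\{a+1,\dots,b\}$. For a distribution $q$ on $[n]$, the *mass* of $I$ is $q(I)=\sum_{i\in I}q(i)$ and its *mean* is $q(I)/|I|$. We put $F(x)=q((0,x])$. We write $\|\cdot\|$ for the $\ell_2$-norm and $g_I$ for the restriction of $g$ to $I$.

A *$(k,d)$-piecewise polynomial* agrees with a polynomial of degree at most $d$ on each of at most $k$ intervals, called *pieces*, that partition $[n]$. For $d=0$ it is a *$k$-histogram*. Let $\mathrm{opt}_{k,d}(q)$ be the least distance from $q$ to such a function, and let $\mathrm{opt}_k=\mathrm{opt}_{k,0}$.

To *refit* a function is to replace it on every piece by a least-squares fit to $q$. A refitted histogram equals the mean of $q$ on each piece, so it is a distribution. In particular, $\mathrm{opt}_k(q)$ is attained by a distribution.

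Following [ADH+15], a learner has factors $(\alpha,\beta)$ if it outputs at most $\alpha k$ pieces and has error at most $\beta\,\mathrm{opt}_k(p)+\varepsilon$.

**Model of computation.** Our histogram learners run on a word RAM with $O(\log(nm))$-bit words. For real-valued inputs and for polynomials we count arithmetic operations. The algorithms of [ADH+15] assume sorted input. Under that assumption, or when $n\le m^{O(1)}$ so that radix sort applies, our algorithms are deterministic and list the pieces from left to right.

We also handle unsorted samples for arbitrary $n$. In that case we use hashing, so the time bounds hold in expectation. A hypothesis is then given as an unordered list of disjoint intervals with their values, together with one value for all remaining points.

### 2.2 Main Results

**Theorem 2.1 (Main).** *Let $k\ge1$ and $0<\varepsilon,\delta<1/2$. From $m=O(\varepsilon^{-2}\log(1/\delta))$ samples of any distribution $p$ on $[n]$, one can compute in time $O(m)$ a $k$-histogram distribution $h$ such that, with probability at least $1-\delta$,*
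$$\|h-p\|\le \mathrm{opt}_k(p)+\varepsilon .$$

This improves the factors $(5,2)$ of [ADH+15, Theorem 2.1] to $(1,1)$. The sample size, and hence the running time, is optimal up to a constant (Section 3.1). Theorem 2.1 is a special case of the next result, which recovers the whole trade-off between size and error.

**Theorem 2.2 (Multi-scale histograms).** *With the same sample size and running time, one can compute a $k$-histogram distribution $h_k$ and a number $e_k$ for every $k\ge1$. With probability at least $1-\delta$, for all $k$ we have $\|h_k-p\|\le\mathrm{opt}_k(p)+\varepsilon$, and $e_k$ is within $\varepsilon$ of both $\|h_k-p\|$ and $\mathrm{opt}_k(p)$.*

The output is a list of histograms of total size $O(1/\varepsilon^2)$, with a table that maps $k$ to $h_k$ and $e_k^2$. All $k$ beyond a threshold of order $1/\varepsilon^2$ share one entry. The corresponding result in [ADH+15] has factors $(8,2)$.

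**Theorem 2.3 (Piecewise polynomials).** *For every $d\ge0$, Theorem 2.2 holds with $(k,d)$-piecewise polynomials in place of $k$-histogram distributions and $\mathrm{opt}_{k,d}$ in place of $\mathrm{opt}_k$. The running time is $O((d+1)m)+(d+1)^{O(1)}/\varepsilon^2$.*

The earlier factors here were $(5,2)$, in time $O((d+1)^2m)$. Our polynomial in $d$ is larger, and we have not optimized it.

**Techniques.** Suppose we want about $K$ pieces, the optimal error is about $r\varepsilon$, and $K=1/(\varepsilon u)^2$. Then $r=O(u)$, and we can afford an additive loss of $T=r\varepsilon^2$ in the squared error. The proof has two parts.

1. We build a graph with only $S=O(K^{1/4}T^{-3/4})$ edges whose paths include histograms that are optimal up to $O(T)$. It is small because large histogram values are useful on only a small part of the domain.
2. We optimize over its paths, respecting the limit on pieces exactly, in time $O(rS\log 2u)$. For this we charge a penalty $T$ per piece. If the penalized optimum has at most $k$ pieces, we splice two optima for smaller penalties. Otherwise, the number of pieces used before each vertex is determined up to $O(r)$, and a narrow dynamic program suffices.

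Since $rS=O(\varepsilon^{-2}r^{1/4}u^{-1/2})$, the total over dyadic $u$ and $r=O(u)$ is $O(1/\varepsilon^2)$.

### 2.3 Comparison with Previous Work

The table lists guarantees for the learning problem. The bound for [ILR12] is as reported in [ADH+15].

| Method | $\alpha$ | $\beta$ | Time |
|---|---|---|---|
| [JKM+98] on the sample | $1$ | $1$ | $O(km^2)$ |
| [GKS06, Tat18] on the sample | $1$ | $1+\xi$ | $O(m)+k^3\xi^{-2}\,\mathrm{polylog}(mn)$ |
| [ILR12] | $O(\log\frac1\varepsilon)$ | $1$ | $\widetilde O(k^5\varepsilon^{-8}\log^2 n)$ |
| [ADH+15] | $5$ | $2$ | $O(m)$ |
| This paper, all $k$ at once | $1$ | $1$ | $O(m)$ |

Taking $\xi\approx\varepsilon\sqrt k$ in the second row gives $\beta=1$, but in time about $k^2/\varepsilon^2$. The merging algorithm can trade $\alpha$ against $\beta$, but its guarantee always has $\alpha>2$ and $\beta>1$.

To our knowledge, later published work does not close this gap. Diakonikolas, Li and Schmidt [DLS18] treat the $\ell_2$ problem in higher dimensions, with losses in both size and error. Lokshtanov, Suri and Xue [LSX21] give a fast approximation scheme for the penalized objective, which does not enforce a given $k$. The near-linear restricted shortest path algorithm of Ashvinkumar [Ash26] relaxes both resources. Learning in $\ell_1$ [ADLS17] is a different problem, whose sample complexity grows with $k$.

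We borrow several ideas. The separation of sampling from optimization is from [ADH+15]. Our histogram graph is a Viterbi trellis over a standard quantile partition, and we bound its size by the covering argument behind the Hardy–Littlewood maximal inequality. Searching for a penalty that yields $k$ links appears in [AST94], for Monge costs; ours are not Monge in general. Patching two Lagrangian solutions along a cyclic interval is an idea of Berger et al. [BBGS11]. Banded dynamic programs are classical [Ukk85], and distances under a sum of two resources are used in [ABK25, Ash26].

**Paper Structure.** Section 3 proves Theorems 2.1 and 2.2. Section 4 proves Theorem 2.3, with one standard estimate deferred to the appendix.

## 3. Optimal Histogram Approximation

### 3.1 Sample Complexity

We use the following known bound.

**Lemma 3.1** ([ADH+15, Lemma 3.1]). *Let $0<\gamma,\delta<1/2$. For some $m=O(\gamma^{-2}\log(1/\delta))$, the empirical distribution $q$ of $m$ samples from $p$ satisfies $\|q-p\|\le\gamma$ with probability at least $1-\delta$.*

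Conversely, for small $\varepsilon$ and $\delta$, learning to distance $\varepsilon$ takes $\Omega(\varepsilon^{-2}\log(1/\delta))$ samples, even for distributions supported on $\{1,2\}$ [ADH+15, Theorem 3.2]. These have $\mathrm{opt}_k=0$ for every $k\ge3$.

### 3.2 Optimal Histograms in Input Sparsity Time

The main work is to approximate a known distribution.

**Theorem 3.1.** *Let $q$ be a distribution given by the sorted list of its $s$ nonzero entries, and let $0<\gamma<1$. In deterministic time $O(s+1/\gamma^2)$ one can compute, for all $k\ge 1$, a $k$-histogram distribution $h_k$ and a number $e_k$ with*
$$\|h_k-q\|\le e_k\le\mathrm{opt}_k(q)+\gamma .$$

Only the construction of the graph depends on the degree, so we describe the rest for general $d$. Write $f(k)=\mathrm{opt}_{k,d}(q)^2$. For a function $g$ with a given partition, let $|g|$ be its number of pieces and $c(g)=\|g-q\|^2$ its *cost*.

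**Stages.** Fix a power of two $\eta\le1/8$. A *stage* is a pair $(u,r)$, where $u$ is a power of two with $1\le u\le1/\eta$, and $r$ is a power of four with $1\le r\le 8u$. Its parameters are
$$K=\frac1{(\eta u)^2},\qquad T=r\eta^2,\qquad \tau=\sqrt{T/K},\qquad S_0=\frac1{\sqrt{\tau T}}=\eta^{-2}u^{-1/2}r^{-3/4}.$$
Then $\tau$ is a power of two in $[\eta^2,1]$, and
$$u^{-2}\le KT\le8,\qquad 1/\tau=(KT)^{1/4}S_0\le2S_0. \tag{1}$$

**Definition 3.1 (Segmentation graph).** A segmentation graph consists of a partition of $[n]$ into $N$ intervals, called *atoms*, and an acyclic directed graph with a source, a sink and $S\ge N$ edges. Edges have nonnegative costs, and some are *marked*. Every source–sink path describes a piecewise polynomial $g$ of degree at most $d$ whose pieces are unions of atoms. The path has $|g|$ marked edges and total cost $c(g)$.

Let $\varphi(k)$ be the least cost of a path with $|g|\le k$. For a positive integer $\kappa$, the graph is *$\kappa$-accurate* for a stage if
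$$\varphi(k)\le f(k)+\kappa T\quad\text{for all integers }k\in[K/8,K].$$

We identify a path with the function it describes. In our graphs, the cost of a path on any one atom can be computed from prefix sums in $(d+1)^{O(1)}$ operations. We omit this factor until Section 4.

The procedure SPLICE below is given in Lemma 3.4.

> **Algorithm 1.** Approximating $q$ for all $k$.
>
> For every stage $(u,r)$:
>
> 1. Build a $\kappa$-accurate graph. Put $W=r+\kappa$ and $Z=\min\{K,\,8(16u^2+\kappa)\}$.
> 2. For integers $0\le t\le Z$, let $\lambda_t=tT/K$, and let $g_t$ be a path minimizing $c(g)+\lambda_t|g|$. These paths are computed on demand, with fixed tie-breaking. Record $g_Z$.
> 3. For every $B\in\{3T,4T,\dots,(W+3)T\}$ with $c(g_0)\le B<c(g_Z)$:
>    - Find by bisection a $t$ with $c(g_t)\le B<c(g_{t+1})$.
>    - Put $\sigma=\dfrac{c(g_{t+1})-c(g_t)}{|g_t|-|g_{t+1}|}$ and $j=\left\lceil\dfrac{c(g_{t+1})-B}{\sigma}\right\rceil$.
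>    - Record SPLICE$(g_t,g_{t+1},j)$.
> 4. Let $\pi(v)$ be the distance from the source to $v$ when each marked edge costs an extra $T$. Call a path *banded* if it reaches each of its vertices $v$ after $i$ marked edges with $|i-\pi(v)/T|\le W$. For each number of pieces attained by a banded path, record a cheapest such path.
>
> For each $k\le\eta^{-2}$, select the cheapest recorded $g$ with $|g|\le k$. Output $g$ refitted, and $e_k=\sqrt{c(g)}$. For larger $k$, reuse the output for $k=\eta^{-2}$.

### 3.3 Analysis of Algorithm 1

**Lemma 3.2.** *For all $k\ge1$, $f(k)\le2/k$.*

*Proof.* Keep the $j=\lfloor(k-1)/2\rfloor$ largest entries of $q$ and set the others to zero. This gives at most $2j+1\le k$ pieces. Each discarded entry is at most $1/(j+1)\le2/k$, and these entries sum to at most one. ∎

**Quantile partitions.** The *$\tau$-quantile points* are $y_i=\min\{x:F(x)\ge i\tau\}$ for $1\le i\le1/\tau$. An interval $I$ contains at least $\lfloor q(I)/\tau\rfloor$ of them, counted with multiplicity. The cuts $0$, $n$ and all $y_i-1,y_i$ form the *$\tau$-quantile partition*. It has at most $3/\tau$ intervals, each of which is a singleton or has mass below $\tau$.

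One scan, in time $O(s+\eta^{-2})$, finds the $\eta^2$-quantile points, their ranks in the support, and the prefix sums of $q$ and $q^2$. The partition for any stage is then obtained by subsampling, in time $O(1/\tau)$.

**Lemma 3.3 (Histogram graph).** *For $d=0$ and any stage, a $5$-accurate graph with $O(S_0)$ edges can be built in time $O(S_0)$ after the scan.*

*Proof.* The atoms are the intervals of the $\tau$-quantile partition. Call a level $j\in\{0,1,2,\dots\}$ *admissible* for an atom $A$ if $A$ lies in a union of consecutive atoms with mean at least $j^2T$.

The vertices are the cuts of the partition and the admissible pairs $(A,j)$. The source is $0$ and the sink is $n$. Each pair $(A,j)$ has the following edges:

- a marked edge from the left cut of $A$;
- an unmarked edge from $(A^-,j)$, if $j$ is admissible for the preceding atom $A^-$;
- an unmarked edge of cost zero to the right cut of $A$.

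Both incoming edges cost $\sum_{i\in A}(q(i)-j^2T)^2$. A path through $(A,j)$ takes the value $j^2T$ on $A$.

*Size.* Let $N_j$ be the number of atoms for which $j$ is admissible. Every finite family of intervals has a subfamily with the same union that covers each point at most twice. Hence intervals of mean at least $v>0$ cover at most $2/v$ points in total. So $N_j\le\min\{N,2/(j^2T)\}$ for $j\ge1$, and by (1),
$$\sum_{j\ge0}N_j\le N+\int_0^\infty\min\Big\{N,\frac2{x^2T}\Big\}\,dx=N+2\sqrt{2N/T}=O(S_0).$$

*Construction.* An interval that witnesses level $j+1$ lies inside a maximal run of atoms admissible for level $j$. In such a run, let $w_0=0,w_1,\dots$ be the partial sums of $q(A)-(j+1)^2T|A|$. Level $j+1$ is admissible for the $i$-th atom of the run exactly when $\max_{b\ge i}w_b\ge\min_{a<i}w_a$. Thus level $j+1$ is obtained from level $j$ in time $O(N_j)$. We stop at the first empty level.

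*Accuracy.* Let $k\le K$ and let $h\ge0$ be an optimal $k$-histogram. On each atom, replace $h$ by its minimum over that atom. The new sequence of values is a subsequence of the old one, so there are still at most $k$ pieces.

At most $k-1$ atoms change. They are not singletons, so each has mass below $\tau$. For $0\le a\le b$ and $x\ge0$ we have $(x-a)^2-(x-b)^2\le x^2$, as the cases $x\ge a$ and $x<a$ show. The cost therefore rises by at most $k\tau^2\le T$.

Now refit, and round the mean $\mu$ of each piece down to the nearest value $j^2T$. The piece itself witnesses that $j$ is admissible for its atoms, so the result is a path. Moreover
$$\mu-j^2T=(\sqrt\mu-j\sqrt T)(\sqrt\mu+j\sqrt T)\le2\sqrt{T\mu}.$$
Rounding a piece $I$ thus adds $|I|(\mu-j^2T)^2\le4Tq(I)$ to the cost, which totals at most $4T$. ∎

**Lemma 3.4 (Splicing).** *Let $g,g'$ be paths with $\Delta=|g|-|g'|\ge1$, and put $\sigma=(c(g')-c(g))/\Delta$. For any integer $1\le j\le\Delta$, one can find in time $O(S)$ a piecewise polynomial* SPLICE$(g,g',j)$ *with at most $|g'|+j+2$ pieces and cost at most $c(g')-j\sigma$.*

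*Proof.* Give each atom the weight
$$\mathbf 1[\text{a piece of }g\text{ starts here}]-\mathbf 1[\text{a piece of }g'\text{ starts here}].$$
The weights lie in $\{-1,0,1\}$ and sum to $\Delta$. Split the sequence of atoms where the partial sums first reach $1,\dots,\Delta-1$. This gives $\Delta$ groups, each of weight one.

Arrange the groups in a cycle. For each of the $\Delta$ starting positions, consider the function that equals $g$ on the next $j$ groups and $g'$ elsewhere. It switches between $g$ and $g'$ at most twice, so it has at most $|g'|+j+2$ pieces. Each group is taken from $g$ in exactly $j$ of these functions, so their average cost is $c(g')-j\sigma$. A sliding sum finds the cheapest one. ∎

The spliced function need not be a path of the graph.

**Lemma 3.5 (One stage).** *Given a $\kappa$-accurate graph, Steps 2–4 take time $O(WS\log(2\kappa u))$. For every integer $k\in(K/4,K]$ with $f(k)\le rT$, they record a function with at most $k$ pieces and cost at most $f(k)+(\kappa+4)T$.*

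*Proof.* We first check that Step 3 is well defined. Let $\Delta=|g_t|-|g_{t+1}|$. The optimality of $g_t$ and of $g_{t+1}$ gives
$$\lambda_t\Delta\le c(g_{t+1})-c(g_t)\le\lambda_{t+1}\Delta .$$
The middle term is positive. Hence $\Delta\ge1$, $\sigma>0$, and
$$\lambda_{t+1}-T/K\le\sigma\le\lambda_{t+1}\le T. \tag{2}$$
Also $1\le j\le\Delta$, because $c(g_t)\le B<c(g_{t+1})$.

Each $g_t$ is a shortest path in an acyclic graph and takes time $O(S)$. Step 3 performs $O(W)$ bisections of $O(\log(2\kappa u))$ rounds each. Step 4 computes $\pi$ and then shortest paths on the pairs $(v,i)$ with $|i-\pi(v)/T|\le W$. These pairs form an acyclic graph with at most $(2W+1)S$ edges. This proves the time bound.

Now fix $k$ as in the statement, so that $\varphi(k)\le f(k)+\kappa T\le WT$. It suffices to find a recorded function with at most $k$ pieces and cost at most $\varphi(k)+4T$.

*Case (i): $|g_Z|\le k$.* Let $B$ be the least multiple of $T$ that is at least $\varphi(k)+3T$. Then $B\le(W+3)T$ and $c(g_0)\le\varphi(k)\le B<\varphi(k)+4T$. If $c(g_Z)\le B$, then $g_Z$ will do.

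Otherwise Step 3 processes $B$ and records a function of cost at most $c(g')-j\sigma\le B$, where $g'=g_{t+1}$. By the optimality of $g'$,
$$0<c(g')-\varphi(k)\le\lambda_{t+1}(k-|g'|).$$
So $0<k-|g'|\le K$, and (2) gives $c(g')-\varphi(k)\le\sigma(k-|g'|)+T$. Therefore
$$c(g')-B\le\sigma(k-|g'|)-2T\le\sigma(k-|g'|-2).$$
It follows that $j\le k-|g'|-2$. By Lemma 3.4, the recorded function has at most $k$ pieces.

*Case (ii): $|g_Z|>k$.* We claim that $Z=K$. If not, then $K>Z=8(16u^2+\kappa)$, and $K/8$ is an integer. Lemma 3.2 and (1) give $\varphi(K/8)\le16/K+\kappa T\le(16u^2+\kappa)T$. The optimality of $g_Z$ then yields
$$|g_Z|\le K/8+\varphi(K/8)/\lambda_Z\le K/4<k,$$
a contradiction. Hence $\lambda_Z=T$, and $\pi(\text{sink})\ge T|g_Z|>Tk$.

Let $g$ be a path with $|g|\le k$ and $c(g)=\varphi(k)$, and suppose it reaches $v$ after $i$ marked edges. Edge costs are nonnegative, so its parts before and after $v$ each cost at most $WT$. Thus
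$$\pi(v)\le WT+Ti\qquad\text{and}\qquad Tk<\pi(\text{sink})\le\pi(v)+WT+T(k-i).$$
Together these give $|i-\pi(v)/T|\le W$. So $g$ is banded, and Step 4 records a path with $|g|$ pieces and cost at most $\varphi(k)$. ∎

**Lemma 3.6 (All sizes).** *For every $k\ge1$, Algorithm 1 outputs $e_k\le\sqrt{f(k)}+(2\kappa+10)\eta$.*

*Proof.* First let $k\le\eta^{-2}$. Let $K\ge 1$ be the least power of four with $K\ge k$, and put $u=1/(\eta\sqrt K)$. Let $r\ge1$ be the least power of four with $\sqrt{f(k)}\le r\eta$. If $r>1$, then Lemma 3.2 gives
$$r\eta/4<\sqrt{f(k)}\le\sqrt{8/K}=\sqrt8\,u\eta .$$
So $r<12u$, and since both are powers of two, $r\le8u$. Thus $(u,r)$ is a stage with $f(k)\le rT$, and Lemma 3.5 gives $e_k^2\le f(k)+(\kappa+4)r\eta^2$.

If $r=1$, this implies $e_k\le\sqrt{f(k)}+\sqrt{\kappa+4}\,\eta$. If $r>1$, it implies
$$e_k\le\sqrt{f(k)}+\frac{(\kappa+4)r\eta^2}{2\sqrt{f(k)}}\le\sqrt{f(k)}+2(\kappa+4)\eta .$$

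For $k>\eta^{-2}$, apply these bounds at $\eta^{-2}$, where $f(\eta^{-2})\le2\eta^2$. This gives $e_k\le(2\kappa+10)\eta$. ∎

*Proof of Theorem 3.1.* Use the graphs of Lemma 3.3, so that $\kappa=5$. Let $\eta$ be the largest power of two with $(2\kappa+10)\eta\le\gamma$. Refitting yields a distribution and does not increase the error, so Lemma 3.6 gives the guarantee.

A stage takes time $O(rS_0\log2u)$. All stages together therefore take time of order
$$\eta^{-2}\sum_u u^{-1/2}\log(2u)\sum_{r\le8u}r^{1/4}=O\Big(\eta^{-2}\sum_u u^{-1/4}\log(2u)\Big)=O(\eta^{-2}), \tag{3}$$
because $u$ and $r$ range over powers of two. This also bounds the total size of the recorded functions. To make the final selection, bucket them by their number of pieces and take prefix minima of the costs. Each selected function is refitted once. ∎

If $q$ is an empirical distribution of $m$ samples, all costs, penalties and thresholds are integer multiples of $\eta^4/m^2$ of polynomially bounded size. Words of $O(\log(nm/\eta))$ bits therefore suffice.

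### 3.4 Multi-scale Histograms from Samples

We now pass to the learning problem and remove the need for sorted input. Replacing the least-squares fit $P$ on an interval $I$ by zero raises the cost by
$$\|P_I\|^2\le\min\{q(I)^2,\;Hq(I)^2/|I|\}. \tag{4}$$
The first bound follows from $\|P_I\|\le\|q_I\|$. The second holds with $H=1$ for histograms, and with $H=32(d+1)^2$ in general by Lemma 4.1.

**Lemma 3.7.** *Let $q$ be the empirical distribution of $m\ge\gamma^{-2}$ unsorted samples. In expected time $O(m+H)$ one can construct a sorted empirical distribution $q'$ of $m$ points such that, for all $k$:*

1. *$\mathrm{opt}_{k,d}(q')\le\mathrm{opt}_{k,d}(q)+\gamma$.*
2. *A refitted $(k,d)$-piecewise polynomial $h'$ for $q'$ can be converted into a $(k,d)$-piecewise polynomial $h$ with $\|h-q\|\le\|h'-q'\|+\gamma$, in time linear in its size. For $d=0$, $h$ is a distribution.*

*Proof.* Put $\Lambda=\lceil H/\gamma^2\rceil$. Call an interval *short* if it has length at most $\Lambda$ and contains a sample. A *normal* function equals the least-squares fit on each of some disjoint short intervals and is zero elsewhere. Its pieces are these intervals and the maximal uncovered intervals.

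A refitted function becomes normal when we zero all pieces that are not short. This adds no pieces, and by (4) it adds at most $H/\Lambda\le\gamma^2$ to the cost.

Divide $[n]$ into blocks of length $\Lambda$, the last possibly shorter. Keep each block that contains a sample, together with its neighbors. A *cluster* is a maximal run of kept blocks. Hashing the block indices finds all clusters in expected time $O(m)$. Define $q'$ by concatenating the clusters, with the leftmost first, the rightmost last, and the others in any order. The new domain has at most $3m\Lambda$ points, so radix sort takes time $O(m+H)$.

Each end of a cluster either has a full block without samples or is an end of the domain in both instances. So in either instance a short interval lies within one cluster, and it can touch an end of that cluster only at an end of the domain. Translating clusters therefore gives a bijection between normal functions for $q$ and for $q'$. It preserves the cost and the number of pieces.

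Both claims follow by normalizing and translating. For $d=0$, we finally assign to all uncovered points the mean of $q$ over the uncovered set. This produces a distribution and increases neither the cost nor the number of pieces. ∎

*Proof of Theorems 2.1 and 2.2.* Put $\gamma=\varepsilon/5$, take $m\ge\gamma^{-2}$ as in Lemma 3.1, and condition on $\|q-p\|\le\gamma$. Apply Theorem 3.1 to $q'$ and convert its outputs by Lemma 3.7. If the sample is already sorted, simply take $q'=q$. For every $k$,
$$\mathrm{opt}_k(p)\le\|h_k-p\|\le e_k+2\gamma,\qquad e_k\le\mathrm{opt}_k(q)+2\gamma\le\mathrm{opt}_k(p)+3\gamma .$$
These inequalities give all the claimed error bounds. The time is $O(m+\gamma^{-2})=O(m)$. ∎

## 4. Fitting Piecewise Polynomials

Lemmas 3.2 and 3.4–3.7 apply to every degree, so we only need a replacement for Lemma 3.3. A grid on all $d+1$ coefficients would be too large. Instead we let intervals with nearby endpoints share one polynomial.

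Put $H=32(d+1)^2$. For an interval $I$, let $I^+$ be the set of integers within distance $2|I|/H$ of $I$.

**Lemma 4.1.** *Every polynomial $R$ of degree at most $d$ satisfies $R(x)^2\le H\|R_I\|^2/|I|$ on $I^+$. If $P$ is a least-squares fit to $q$ on $I$, then $\|P_I\|^2\le Hq(I)^2/|I|$, and $|P(x)|\le Hq(I)/|I|$ on $I^+$.*

The proof is in Appendix A. Fix a stage, and put $L=256/(KT)^2$. By (1), this is a power of two between $4$ and $256u^4$. The *scales* are $\ell=1,2,4,\dots,2L$. Let $J=O(\log2u)$ be their number.

The *windows* of scale $\ell$ are the intervals $(i\ell,(i+2)\ell]$ for $i\ge0$. An interval $I=(a,b]$ of length at most $2L$ has a unique scale with $\ell/2<|I|\le\ell$. We assign $I$ to the window of that scale with $i=\lfloor a/\ell\rfloor$, which contains it.

### 4.1 Choosing the Atoms

Start from the $\tau$-quantile partition. For every window of every scale $\ell$ that contains $\nu\ge1$ quantile points, counted with multiplicity, add cuts at both ends of the window and at steps of $\lceil\ell/\nu\rceil$ inside it. Discard cuts beyond $n$. Such a window contributes at most $4\nu$ cuts, and each point lies in at most two windows per scale. Hence $N=O(J/\tau)$.

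**Lemma 4.2.** *For every integer $k\in[K/8,K]$ there is a function of cost at most $f(k)+100H^2T$ with at most $k$ pieces, each a union of atoms. On each piece it is either zero or a least-squares fit, and pieces of the second kind have length at most $2L$.*

*Proof.* We modify an optimal function in three steps.

*Bounding the masses.* Put $\tau'=LT=256/(K^2T)$. If $\tau'>1$, skip this step. Otherwise add the set $Y$ of interior cuts of the $\tau'$-quantile partition. By (1),
$$|Y|\le K^2T/128\le K/16\le k/2 .$$
While there are more than $k$ pieces, at least $k/2$ interior cuts lie outside $Y$. For one of them, the two adjacent pieces have total mass at most $4/k$. Merge these into one zero piece, which raises the cost by at most $16/k^2$. There are at most $|Y|$ merges, so the total increase is at most $16|Y|/k^2\le8T$. Every piece is now a singleton or has mass below $\tau'$.

*Zeroing long and light pieces.* Refit. Then zero every piece longer than $L$ and every piece of mass below $4H\tau$. By (4), the former add at most $H\tau'/L=HT$ in total, and the latter at most $16H^2k\tau^2\le16H^2T$.

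*Aligning with atoms.* Let $I$ be a remaining fitted piece, with polynomial $P$ and scale $\ell$. Its window has $\nu\ge q(I)/(2\tau)$. An atom $A$ that meets $I$ lies in this window. If $|A|\ge2$, then $\ell/\nu>1$ and
$$|A|\le 2\ell/\nu\le 8\tau|I|/q(I)\le2|I|/H .$$
Hence $A\subseteq I^+$, and Lemma 4.1 gives $\sum_{x\in A}|P(x)|\le8H\tau$.

Give every atom to the piece containing its first point, and extend that piece's polynomial over the atom. At most $k-1$ atoms change. Each has at least two points and mass below $\tau$, so its new cost is at most $(\tau+8H\tau)^2$. The total increase is at most $81H^2T$, and fitted pieces now have length at most $2L$. Refit these pieces.

Altogether the cost has risen by at most $(8+H+97H^2)T\le100H^2T$. ∎

### 4.2 Sharing a Fit between Nearby Intervals

**Theorem 4.1.** *After one scan of time $O((d+1)s+\eta^{-2})$, a $500H^3$-accurate graph with $O(HJ^2S_0)$ edges can be built for any stage in time $H^{O(1)}J^2S_0$.*

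*Proof.* Use the atoms above. Include the cut vertices and the level-$0$ part of the graph from Lemma 3.3. These represent all zero pieces.

Consider each window $(i\ell,(i+2)\ell]$ for which the set $X$ of cuts in $[i\ell,(i+2)\ell]$ has at least two elements and $M=F(\max X)-F(\min X)$ is positive. Put
$$z=H+\Big\lceil\sqrt{JM/(\ell T)}\Big\rceil .$$
Divide $X$ into *classes* according to the pair $(\lfloor zx/\ell\rfloor,\lfloor zF(x)/M\rfloor)$. Both coordinates are monotone in $x$, so there are at most $3z+1$ classes, each consisting of consecutive cuts. Two cuts of one class enclose fewer than $\ell/z$ points, of mass less than $M/z$.

For each pair of classes $C$ before $C'$, create a vertex carrying a least-squares fit $P$ on $(\min C,\max C']$. It has the following edges:

- a marked edge from each $a\in C$, costing the squared error of $P$ on $(a,\max C]$;
- an unmarked edge to each $b\in C'$, costing the squared error of $P$ on $(\max C,b]$.

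A passage from $a$ to $b$ through this vertex describes the piece $(a,b]$ with polynomial $P$. Thus we have a segmentation graph.

*Size.* Since $|X|\le3\ell$, a window contributes
$$O(|X|z)=O\big(H|X|+\sqrt{J|X|M/T}\big)$$
edges. Within one scale, $\sum|X|=O(N)$ and $\sum M\le2$. By Cauchy–Schwarz and (1), the total is
$$O\big(J(HN+\sqrt{JN/T})\big)=O(HJ^2S_0).$$

*Construction.* At each scale, the windows with even $i$ produce a sorted list of cuts, as do those with odd $i$. Merging all lists takes time $O(JN)$, and one pass per scale then enumerates the sets $X$.

The scan stores prefix sums of $q(x)^2$ and of $q(x)x^e$ for $0\le e\le d$. Each added cut is within distance $2L$ of a quantile point, whose rank in the support is known. A binary search of $O(J)$ steps therefore locates its prefix sums. Each fit and each squared error between two cuts then takes $H^{O(1)}$ operations, using the normal equations and the closed forms for power sums.

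*Accuracy.* Take the function of Lemma 4.2. Fitted pieces of mass zero are zero pieces. Let $I=(a,b]$ be any other fitted piece, with fit $P^*$, and consider its window. Since $|I|>\ell/2$, the cuts $a$ and $b$ lie in different classes $C$ and $C'$. Replace $P^*$ by their shared fit $P$ on $I_0=(\min C,\max C']$. The cost rises by $\|R_I\|^2$, where $R=P^*-P$.

Because $z\ge H$, we have $I\subseteq I_0\subseteq I^+$. The set $I_0\setminus I$ has at most $2\ell/z$ points and mass at most $2M/z$. Also $|P|\le2HM/\ell$ on $I_0$, by Lemma 4.1.

The function $q-P^*$ is orthogonal to $R$ on $I$, and $q-P$ is orthogonal to $R$ on $I_0$. Using Lemma 4.1 again,
$$\|R_I\|^2=\sum_{x\in I}(q-P)(x)R(x)=-\sum_{x\in I_0\setminus I}(q-P)(x)R(x)\le\frac{6HM}{z}\sqrt{\frac{2H}{\ell}}\;\|R_I\| .$$
Hence $\|R_I\|^2\le72H^3M^2/(\ell z^2)\le72H^3TM/J$.

At most three pieces are assigned to any one window, and the values $M$ sum to at most $2J$ over all windows. So the total increase is at most $432H^3T$. The resulting function is a path with at most $k$ pieces, and $432H^3+100H^2\le500H^3$. ∎

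*Proof of Theorem 2.3.* Put $\gamma=\varepsilon/5$ and $\kappa=500H^3$, and let $\eta$ be the largest power of two with $(2\kappa+10)\eta\le\gamma$. Run Algorithm 1 with the graphs of Theorem 4.1. Lemma 3.6 gives the error guarantee of Theorem 3.1 for degree $d$.

By Lemma 3.5, a stage takes time $H^{O(1)}rS_0\log^3(2u)$. The series in (3) still converges with $\log^3(2u)$ in place of $\log(2u)$. So the time after the scan is $H^{O(1)}/\varepsilon^2$. Lemmas 3.1 and 3.7 now give the two inequalities in the proof of Theorem 2.2, with $\mathrm{opt}_{k,d}$ in place of $\mathrm{opt}_k$. ∎

## Appendix

### A. Proof of Lemma 4.1

Put $\rho=2|I|/H$. If $\rho<1$, then $I^+=I$ and $H/|I|>1$, so the first claim is immediate.

Suppose $\rho\ge1$. Let $V$ be the maximum of $|R|$ on the real interval $[\min I-\rho,\max I+\rho]$, attained at $x_0$. This interval has length at least $|I|$.

Markov's inequality for polynomials [Che66] states that a polynomial of degree at most $d$ bounded in absolute value by $V$ on an interval of length $w$ has derivative bounded by $2d^2V/w$ there. Here it gives $|R'|\le V/(8\rho)$. So $|R|\ge V/2$ at all points of the interval within distance $4\rho$ of $x_0$.

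Since $|I|\ge16\rho$, these points include a segment of $[\min I,\max I]$ of length $3\rho$. That segment contains at least $2\rho$ integers. Hence $\|R_I\|^2\ge\rho V^2/2$, that is, $V^2\le H\|R_I\|^2/|I|$.

For a least-squares fit $P$, orthogonality and the first claim give
$$\|P_I\|^2=\sum_{x\in I}q(x)P(x)\le q(I)\sqrt{H/|I|}\;\|P_I\| .$$
Thus $\|P_I\|^2\le Hq(I)^2/|I|$. Applying the first claim once more gives $|P(x)|\le Hq(I)/|I|$ on $I^+$. ∎
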